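# The Least Visibility of a Predictive Agent in a Chaotic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate how well an agent can hide while it controls a noisy logistic map in order to predict it. A second agent watches the environment and may probe it with Gaussian white noise. The visibility of the first agent is the relative entropy rate between these observations and those of an uncontrolled environment. The map is fixed and known to both agents, and the noise is Gaussian, with a level tending to zero. For agents whose prediction error stays within a constant multiple of the noise at all horizons, we find that (i) for almost every parameter, and for the parameter 4, the least visibility is the infimum over goal dynamics of an explicit control cost minus the entropy of the goal, and (ii) for every parameter, it is positive exactly when the map satisfies the Collet–Eckmann condition. The lower bounds allow arbitrary feedback, memory and private randomness. At the parameter 4, a suitable secret chaotic goal is strictly less visible than every periodic goal.

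## 1 Introduction

Small forces can hold a chaotic system on a periodic orbit [2] or steer it through a prescribed sequence of symbols [3]. Hübler and Pines [1] studied agents which control a noisy logistic map for the sake of predicting it. Their successful agents have a prediction error which stays bounded as the horizon grows. They argued that such an agent can be discovered by a second agent which applies a control of its own. Their simulations also suggested that a chaotic goal dynamics can be an advantage.

The forces in [1] do not shrink with the noise, so they are easy to notice. This leaves open whether a better designed agent could predict just as far ahead and remain hidden. We answer this question for weak noise. We attach three numbers to an agent:

- its prediction error, in units of the noise variance, as in [1];
- its power, the mean square force in the same units;
- its visibility, the mean rate at which an observer accumulates evidence of its presence.

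We prove a lower bound on the visibility of every agent which predicts well, and we construct agents which approach it. For almost every parameter the answer is

$$V^*=\inf_\mu\Big\{\frac{1+\tau^2}{2}\int S\,d\mu-h(\mu)\Big\},\qquad S(x)=\Big(\sum_{k\ge1}|Df^k(x)|^{-2}\Big)^{-1}. \tag{1}$$

Here $\mu$ runs over the invariant probability measures of the map $f$, $h$ is the Kolmogorov–Sinai entropy, and $\tau$ is the strength of the observer's probe relative to the noise. Thus $-V^*$ is a topological pressure, with inverse temperature $1+\tau^2$.

The closest earlier results concern linear systems. We take our measure of visibility from Bai, Pasqualetti and Gupta [4], who used it to bound the damage done by a stealthy attacker. Amihood and Cohen [5] showed that an unstable first order linear system cannot be stabilized covertly. The least power which stabilizes a constant multiplier $a$ with $|a|>1$ is $a^2-1$ [6], and $S$ reduces to this value when the derivative is constant. Probing with private noise is known as watermarking [7]. Covert control has also been studied for Markov decision processes [8].

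A chaotic map differs from an unstable linear one in having exponentially many bounded orbits. The agent can choose one in secret, and the observer cannot easily tell this choice from amplified noise. To our knowledge the resulting optimum has not been determined before. The lower bound has two main difficulties. It must hold for arbitrary nonlinear strategies, and it must survive close approaches to the critical point, which make the Liapunov exponent discontinuous as a function of the statistics.

In Sec. 2 we describe the environment and construct the control. In Sec. 3 we add the observer and prove the bounds. Sec. 4 discusses their scope.

## 2 Systems with One Agent

### 2.1 The Dynamics of the Environment

Let $f(y)=py(1-y)$ on the real line, with $1<p\le4$. Put $c=1/2$ and $c_j=f^j(c)$. Orbits outside $[0,1]$ tend to $-\infty$, so every invariant probability measure $\mu$ lives on $[0,1]$. Its Liapunov exponent is $\lambda(\mu)=\int\ln|f'|\,d\mu$, and Ruelle's inequality [14] gives $h(\mu)\le\max(\lambda(\mu),0)$ for ergodic $\mu$.

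The parameter is **Collet–Eckmann** if $\liminf\frac1n\ln|Df^n(c_1)|>0$. We use three published facts.

- The parameter is Collet–Eckmann if and only if $\lambda_{\min}=\inf_\mu\lambda(\mu)$ is positive [10,11].
- For such a parameter all cycles repel and there are no wandering intervals. Hence the **itinerary** of $x$, the sequence of signs of $f^k(x)-c$, determines $x$ [9]. No invariant measure charges the countable set of preimages of $c$, since $c$ is not periodic.
- For almost every Collet–Eckmann parameter,
$$\frac1n\sum_{j=1}^n\delta_{c_j}\to\nu\ \text{ weakly},\qquad \frac1n\ln|Df^n(c_1)|\to\lambda(\nu)>0, \tag{2}$$
where $\nu=\mu_p$ is the absolutely continuous invariant measure [12]. This measure satisfies $h(\mu_p)=\lambda(\mu_p)$ [13].

We call the parameters in the last item **typical**. The value $p=4$, used in most simulations of [1], is not typical, but it satisfies Eq. (2) with $\nu=\delta_0$.

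Let $S_M$ be defined like $S$ in Eq. (1), with the sum stopped at $k=M$. We use $1/0=\infty$ and $1/\infty=0$. On $[0,1]$ each $S_M$ is continuous, $0\le S_M\le16$, and $S_M\downarrow S$. For ergodic $\mu$,

$$\int\ln(1+S)\,d\mu=2\max(\lambda(\mu),0). \tag{3}$$

To see this, note that $\{S>0\}$ is forward invariant, so it has measure 0 or 1. It has measure 1 if $\lambda(\mu)>0$. On this set the definition gives

$$1+S\circ f=(f')^2\,\frac{S\circ f}{S}.$$

Take logarithms and apply the ergodic theorem. Since $(\ln S\circ f^n-\ln S)/n\to0$ in measure, Eq. (3) follows. For a Collet–Eckmann parameter it extends to all invariant $\mu$ by ergodic decomposition. We shall also use $s\le6\ln(1+s)$ for $0\le s\le16$.

### 2.2 The Dynamics of the Agent

Starting from a known $y_0\in[0,1]$, the controlled environment obeys

$$y_{n+1}=f(y_n)+F_n+\sigma(\xi_n+\tau\chi_n). \tag{4}$$

The $\xi_n$ and $\chi_n$ are independent standard normal variables. The term $\sigma\xi_n$ is the background noise. The term $\sigma\tau\chi_n$ is the probe of the second agent, with $\tau\ge0$ fixed; for a passive observer $\tau=0$. We write $\beta=1+\tau^2$.

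An **agent** holds a private random key $W$, independent of $\xi$ and $\chi$. At time $n$ it chooses the force $F_n$ and forecasts $\tilde y_{n,m}$ of $y_{n+m}$. These may be any measurable functions of $W,y_0,\dots,y_n$. We require only that $EF_n^2<\infty$ and that the environment does not run away, in the sense that $Ey_n^2\le2$ for all $n$.

With $u_n=F_n/\sigma$, the **prediction error** and the **power** are

$$\epsilon_m=\limsup_{n\to\infty}\frac1n\sum_{k<n}\frac{E(y_{k+m}-\tilde y_{k,m})^2}{\sigma^2},\qquad P_n=\frac1n\sum_{k<n}Eu_k^2 .$$

A family of agents indexed by $\sigma$ has **statistics** $\mu$ if the time averages of the laws of $y_k$ converge, and their limits tend weakly to $\mu$ as $\sigma\to0$.

### 2.3 Control with a Secret Goal Dynamics

Fix an invariant measure $\mu$ and an integer $M$. The key is a point $x_0$ with law $\mu$. The **goal dynamics** is $x_{n+1}=f(x_n)$, and the forecast is $\tilde y_{n,m}=x_{n+m}$.

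The agent recovers each kick $\rho_j=\xi_j+\tau\chi_j$ from Eq. (4) and cancels it during the next $M$ steps. For $1\le i\le M$, put $G_i=S_M/Df^i$ where $S_M>0$, and $G_i=0$ elsewhere. Then $\sum_iG_i^2=S_M$. Write $d_n=(y_n-x_n)/\sigma$, and set $F_0=x_1-f(y_0)$ and

$$F_n=p\sigma^2d_n^2-\sigma\sum_{i=1}^{\min(M,n)}G_i(x_{n-i+1})\,\rho_{n-i},\qquad n\ge1. \tag{5}$$

The first term removes the nonlinearity. Hence $d_1=\rho_0$ and

$$d_{n+1}=f'(x_n)d_n+\rho_n-\sum_iG_i(x_{n-i+1})\rho_{n-i}.$$

Let $x=x_{j+1}$. If $S_M(x)>0$, the coefficient of $\rho_j$ in $d_{j+1+k}$ is

$$Df^k(x)\Big(1-S_M(x)\sum_{i=1}^{\min(k,M)}Df^i(x)^{-2}\Big).$$

If $S_M(x)=0$, the coefficient is $Df^k(x)$, and $Df^M(x)=0$. In both cases it has modulus at most $4^k$ and vanishes for $k\ge M$.

Given the key, $d_n$ is therefore a centered Gaussian variable with variance at most $B=\beta16^M$. For small $\sigma$ we have $Ey_n^2\le1+\sigma^2B\le2$. Moreover,

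$$\epsilon_m\le B\ \text{ for all }m,\qquad \limsup_nP_n\le\beta\int S_M\,d\mu+48\sigma^2B^2. \tag{6}$$

The law of $y_n$ is constant for $n\ge M$, and these agents have statistics $\mu$.

## 3 Systems with Two Agents

### 3.1 The Visibility of the Leader

Following [1], we call the controlling agent the leader. The second agent, the observer, knows $f$, $\sigma$ and the leader's strategy, but not its key. It records $y_1,\dots,y_n$ and its own probes $\chi=(\chi_0,\dots,\chi_{n-1})$.

Let $K_n$ be the relative entropy of the law of this record with respect to its law when $F\equiv0$. This is the expected log likelihood ratio in favor of a leader when one is present. The **visibility** is

$$V=\liminf_{n\to\infty}K_n/n .$$

Put $J(\mu)=\frac\beta2\int S\,d\mu-h(\mu)$, so that $V^*=\inf_\mu J(\mu)$.

**Result 1.** *Let $1<p\le4$, let $\mu$ be invariant, and let $\gamma>0$. There are a constant $B$ and a family of agents with statistics $\mu$ such that, for all small $\sigma$, $\sup_m\epsilon_m\le B$ and $V\le J(\mu)+\gamma$.*

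**Result 2.** *Fix $m\ge2$ and $B\ge1$, and put $\delta=\beta(21+3\ln B)/m$. Take any family of agents with $\epsilon_m\le B$, and let $V_0=\liminf_{\sigma\to0}V$.*

*(a) If $p$ is typical, equal to 4, or not Collet–Eckmann, then $V_0\ge V^*-\delta$.*

*(b) Suppose that the family has statistics $\mu$. If $p$ is typical, then $V_0\ge J(\mu)-\delta$. If $p=4$, then $V_0\ge\frac32\beta-h(\mu)-\delta$.*

*(c) For every Collet–Eckmann parameter, $V_0\ge\frac12(e^{2\lambda_{\min}}-1-2\lambda_{\min})-\delta$.*

If the error is bounded at all horizons, we may let $m\to\infty$ and drop $\delta$. Hence, for almost every $p$ and for $p=4$,

$$\lim_{B\to\infty}\ \lim_{\sigma\to0}\ \inf\{V:\ \sup_m\epsilon_m\le B\}=V^*, \tag{7}$$

where the inner limit may be read as either an upper or a lower limit. Since $\delta$ contains only $\ln B$, nothing is saved by allowing a bound on $\epsilon_m$ which grows subexponentially in $m$ and is independent of $\sigma$.

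By Eq. (3) and Ruelle's inequality, $0\le J(\mu)\le6\beta\max(\lambda(\mu),0)$ for ergodic $\mu$. Thus $V^*=0$ when $p$ is not Collet–Eckmann, which proves (a) in that case. Together with Result 1 and (c), this gives an alternative for every parameter: *a leader with bounded prediction error can make its visibility arbitrarily small, in the limit of Eq. (7), if and only if the Collet–Eckmann condition fails.*

### 3.2 Power and Information

We write $H$ for Shannon entropy and $H_d$ for differential entropy. We write $D(v\,|\,Y)$ for the mean relative entropy of the conditional law of a vector $v$, given $Y$, with respect to the standard Gaussian law.

The observer can compute the residuals

$$v_k=\frac{y_{k+1}-f(y_k)}{\sigma}-\tau\chi_k=u_k+\xi_k .$$

Its record is equivalent to $(v,\chi)$, where $v=(v_0,\dots,v_{n-1})$. Therefore

$$K_n=D(v\,|\,\chi)=\tfrac12E\|v\|^2+\tfrac n2\ln2\pi-H_d(v\,|\,\chi).$$

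Here $E\|v\|^2=n(1+P_n)$. Given $W$ and $\chi$, each $v_k$ is $\xi_k$ plus a function of the earlier residuals, so $H_d(v\,|\,\chi,W)=\frac n2\ln2\pi e$. Since Gaussian laws maximize entropy at a given second moment,

$$K_n=\frac n2P_n-I(W;v\,|\,\chi)\ \ge\ n\varphi(P_n),\qquad \varphi(s)=\tfrac12\big(s-\ln(1+s)\big). \tag{8}$$

The inequality is the scalar form of Lemma 4 of [4]. It shows that a force whose mean square does not shrink with $\sigma$, as in [1], has visibility of order $\sigma^{-2}$.

To prove Result 1, take the agent of Sec. 2.3, with $M$ so large that $\frac\beta2\int(S_M-S)\,d\mu<\gamma/3$. Divide the line into finitely many intervals, with endpoints of $\mu$-measure zero, so that the entropy rate of this partition exceeds $h(\mu)-\gamma/3$.

Let $X_k$ and $Y_k$ be the intervals containing $x_k$ and $y_k$. Since $Ed_k^2\le B$, the probability that $X_k\ne Y_k$ tends to zero with $\sigma$, uniformly in $k\ge1$. By Fano's inequality, so does $H(X_k|Y_k)$. As $W$ is independent of $\chi$,

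$$I(W;v\,|\,\chi)\ge H(X_1,\dots,X_n)-\sum_{k=1}^nH(X_k|Y_k)\ge n\big(h(\mu)-\gamma/3-o(1)\big),$$

where $o(1)$ refers to $\sigma\to0$. Eqs. (6) and (8) now give Result 1, even with an upper limit in the definition of $V$. ∎

### 3.3 Discovering an Arbitrary Leader

We turn to Result 2. We may assume that $p$ is Collet–Eckmann and that $V\to V_0<\infty$ along a sequence $\sigma\to0$. Put $L=\ln(1/\sigma)$.

For each $\sigma$ choose $n\ge L^3$ such that $K_n/n\le V_0+o(1)$ and the average $m$-step error up to time $n$ is at most $B+o(1)$. By Eq. (8), $P_n$ is bounded. All limits below are taken as $\sigma\to0$, and we pass to subsequences as needed.

Let $T$ be an independent time, uniform on $\{1,\dots,n-1\}$. The laws of $y_T$ are tight, so we may assume that they converge to some $\mu$. Put

$$w_k=v_k+\tau\chi_k=\frac{y_{k+1}-f(y_k)}{\sigma}.$$

Then $\sum_{k<n}Ew_k^2=O(n)$. Thus $y_{T+1}-f(y_T)\to0$ in probability, and $\mu$ is invariant. If the family has prescribed statistics, we take $n$ so large that $\mu$ is the prescribed measure.

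#### 3.3.1 Two Kinds of Evidence

Let $\omega_k$ be the sign of $y_k-c$. Put $\omega=(\omega_1,\dots,\omega_{n-1})$ and $v'=(v_1,\dots,v_{n-1})$.

Given $\chi$ and $\omega$, the map $(y_1,\dots,y_n)\mapsto(v',y_n)$ is injective, because the orbit can be reconstructed backward from $y_n$. Its Jacobian has modulus $\sigma^{1-n}\prod_{k=1}^{n-1}|f'(y_k)|$. The map $(y_1,\dots,y_n)\mapsto v$ has Jacobian $\sigma^{-n}$. Hence

$$H_d(v\,|\,\chi)=H(\omega\,|\,\chi)+H_d(v',y_n\,|\,\chi,\omega)-\sum_{k=1}^{n-1}E\ln|f'(y_k)|+L .$$

The expectations are finite, since each $y_k$ has a finite second moment and a density bounded by $1/\sigma$. This identity is a noisy analogue of Ruelle's balance between folding and expansion [15].

The bound $Ey_n^2\le2$ gives $H_d(y_n)<2$, and so

$$K_n\ \ge\ D(v'\,|\,\chi,\omega)+\Big[\sum_{k=1}^{n-1}E\ln|f'(y_k)|-H(\omega)\Big]-L-2. \tag{9}$$

The first term measures evidence at the scale of the noise. The bracket measures evidence in the itinerary. We estimate them in turn.

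#### 3.3.2 Evidence at the Scale of the Noise

Put $\Phi(s)=\varphi(s)+\tau^2s/2$. We shall prove

$$\liminf\frac1nD(v'\,|\,\chi,\omega)\ge\int\Phi(S)\,d\mu-\delta,\qquad \liminf P_n\ge\int S\,d\mu-2\delta. \tag{10}$$

**Passage to a linear problem.** Set

$$\eta_k=\frac{y_{k+m}-\tilde y_{k,m}}\sigma,\qquad \zeta_k=\frac{\tilde y_{k,m}-f^m(y_k)}\sigma .$$

The variables $y_T$ and $\eta_T$ are tight, and so are the values of $u,\xi,\chi$ at the times $T,\dots,T+m-1$. By Taylor's formula,

$$\zeta_T+\eta_T-\sum_{j=0}^{m-1}Df^{m-1-j}(f^{j+1}(y_T))\,w_{T+j}\to0$$

in probability. Thus $\zeta_T$ is tight as well.

Take a joint weak limit $(x,\zeta,\eta,u,\xi,\chi)$. In the limit, $u,\xi,\chi$ and $v=u+\xi$ denote vectors indexed by $0,\dots,m-1$. The point $x$ has law $\mu$. Fatou's lemma gives $E\eta^2\le B$ and $E\|u\|^2\le m\liminf P_n$. Also

$$\zeta+\eta=\sum_{j=0}^{m-1}A_j(v_j+\tau\chi_j),\qquad A_j=Df^{m-1-j}(f^{j+1}(x)). \tag{11}$$

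In particular $\zeta$ is square integrable. Independence is preserved by weak limits, so causality is preserved too. For each $j$, the variables $(\xi_i,\chi_i)_{i\ge j}$ are independent standard normals, jointly independent of $x,\zeta,u_0,\dots,u_j$ and the earlier $\xi_i,\chi_i$.

Relative entropy with respect to a product measure is superadditive over disjoint blocks. By convexity, it does not increase when conditioning variables are discarded. Cut $v'$ into blocks of length $m$ and average over the $m$ offsets. For a block starting at $k$, keep as conditioning variables only its own probes and $\omega_k,\dots,\omega_{k+\ell}$, with $\ell$ fixed. Omit the boundedly many blocks which reach past $n-1$, and finally discard the position $k$.

The retained signs converge, jointly with the other variables, to the first $\ell+1$ symbols of $x$. Lower semicontinuity of relative entropy therefore gives

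$$\liminf\frac1nD(v'\,|\,\chi,\omega)\ge\frac1mD(v\,|\,\chi,\text{ first }\ell+1\text{ symbols of }x).$$

The itinerary determines $x$. So, as $\ell\to\infty$, the right side increases to $D(v\,|\,\chi,x)/m$.

**Every kick must be answered.** Fix $x$ outside the preimages of $c$. Until we integrate over $x$, expectations are conditional on it. Put $a_j=E\eta\xi_j$ and $b_j=E\eta\chi_j$. Bessel's inequality gives $\sum_j(a_j^2+b_j^2)\le E\eta^2$.

By causality, $Ev_j\xi_j=1$, $Ev_k\xi_j=0$ for $k<j$, and $Ev_k\chi_j=0$ for $k\le j$. Multiplying Eq. (11) by $\xi_j$ or by $\chi_j$ and taking expectations, we obtain

$$\sum_{k>j}A_kEv_k\xi_j=a_j-A_j,\qquad \sum_{k>j}A_kEv_k\chi_j=b_j-\tau A_j. \tag{12}$$

Let $N_j=\sum_{k\ge j}A_k^2$, so that $N_{m-1}=1$. For $j\le m-2$ define

$$g_j=\frac{A_j}{N_{j+1}},\qquad s_j=\frac{A_j^2}{N_{j+1}},\qquad z_j=e_j-g_j\sum_{k>j}A_ke_k,$$

where the $e_k$ are the coordinate vectors. Directly from the definitions,

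$$s_j=S_{m-1-j}(f^{j+1}(x))\ge S(f^{j+1}(x)),\qquad \|z_j\|^2=1+s_j .$$

The $z_j$ are weighted Helmert vectors, and they are mutually orthogonal. Indeed, $z_j$ is orthogonal to $A$, and for $i<j$ the vector $z_i$ is proportional to $A$ on the support of $z_j$.

Let $\alpha_j$ be the mean conditional variance of $\langle z_j,v\rangle/\|z_j\|$ given $\chi$. By Eq. (12), $E\langle z_j,v\rangle\xi_j=1+s_j-g_ja_j$. Since $\xi_j$ is independent of $\chi$, the Cauchy–Schwarz inequality gives

$$\alpha_j\ge\frac{(1+s_j-g_ja_j)^2}{1+s_j}\ge1+s_j-2|g_ja_j|. \tag{13}$$

Applied directly to Eq. (12), the same inequality gives

$$\|Ev\chi_j\|^2\ge\tau^2s_j-2\tau|g_jb_j|,\qquad \|Eu\xi_j\|^2\ge s_j-2|g_ja_j|. \tag{14}$$

Complete the normalized $z_j$ to an orthonormal basis, and use the Gaussian entropy bound in each coordinate. Dropping the nonnegative term of the extra coordinate, we find

$$D(v\,|\,\chi)\ge\tfrac12E\big\|E[v\,|\,\chi]\big\|^2+\tfrac12\sum_{j\le m-2}(\alpha_j-1-\ln\alpha_j).$$

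By Bessel's inequality, the first term is at least $\frac12\sum_j\|Ev\chi_j\|^2$. Likewise $E\|u\|^2\ge\sum_j\|Eu\xi_j\|^2$. All these summands are nonnegative, and $0\le\varphi'\le\frac12$ on $[0,\infty)$. Thus Eqs. (13) and (14) give, for any set $Q\subset\{0,\dots,m-2\}$,

$$\begin{aligned}D(v\,|\,\chi)&\ge\sum_{j\in Q}\big(\Phi(s_j)-|g_j|(|a_j|+\tau|b_j|)\big),\\ E\|u\|^2&\ge\sum_{j\in Q}\big(s_j-2|g_ja_j|\big).\end{aligned} \tag{15}$$

**The end of the block.** Take $Q=\{j\le m-2:N_{j+1}\ge B\}$, which is an initial interval of indices. Since $N_j=(1+s_j)N_{j+1}\le17N_{j+1}$,

$$\sum_{j\in Q}g_j^2\le17\sum_{j\in Q}\Big(\frac1{N_{j+1}}-\frac1{N_j}\Big)\le\frac{17}B .$$

After integration over $x$, the subtracted terms in the two lines of Eq. (15) are therefore at most $\sqrt{17\beta}$ and $2\sqrt{17}$.

If $j_0\le m-2$ is the first index outside $Q$, then $\prod_{j\notin Q}(1+s_j)=N_{j_0}<17B$. Hence $\sum_{j\notin Q}s_j\le6\ln(17B)$.

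The function $\Phi$ is increasing, with $\Phi(s)\le\beta s/2\le8\beta$ on $[0,16]$. Integrating over $x$ and using the invariance of $\mu$, we conclude that

$$\begin{aligned}D(v\,|\,\chi,x)&\ge m\int\Phi(S)\,d\mu-8\beta-3\beta\ln(17B)-\sqrt{17\beta},\\ E\|u\|^2&\ge m\int S\,d\mu-16-6\ln(17B)-2\sqrt{17}.\end{aligned}$$

Since $8+3\ln17+\sqrt{17}<21$, this proves Eq. (10). ∎

#### 3.3.3 Evidence in the Itinerary

Rare close approaches to $c$ can lower the average of $\ln|f'|$ without affecting the weak limit $\mu$. The same difficulty arises in the large deviation theory of interval maps [17]. We show that each such approach also costs entropy, since it forces the orbit to copy the itinerary of $c_1$ for a long time.

Assume Eq. (2). We claim that there is $t\in[0,1]$ such that $\mu\ge t\nu$ and

$$\liminf\frac1n\Big[\sum_{k=1}^{n-1}E\ln|f'(y_k)|-H(\omega)\Big]\ge\lambda(\mu)-h(\mu)-t\big(\lambda(\nu)-h(\nu)\big). \tag{16}$$

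First pass to a subsequence which realizes the lower limit. Write $\lambda=\lambda(\nu)$, and let $\mu_\ell$ and $\nu_\ell$ be the laws of the first $\ell$ symbols. Fix $0<\theta<1/2$. Choose $\ell\ge1/\theta$ with $H(\mu_\ell)/\ell\le h(\mu)+\theta$. Then take $R$ large, depending on $\theta$ and $\ell$ but not on $\sigma$.

For $1\le k<n$ put

$$r_k=\min\Big(\ln\frac1{|y_k-c|},\,L\Big),\qquad q(r)=\lfloor(1-\theta)r/\lambda\rfloor .$$

Call $k$ **deep** if $r_k\ge R$. Call it **spoiled** if $k+L/\lambda\ge n$, or if $|w_j|>L^2$ for some $j\in[k,k+L/\lambda]$. By Chebyshev's inequality, the expected number of spoiled times is $O(n/L^3+L)$.

**Following the critical orbit.** This step is the binding argument of Benedicks and Carleson [16]. Let $k$ be deep and unspoiled. Put $r=r_k$, $q=q(r)$, $\Delta_j=|y_{k+j}-c_j|$ and $\Lambda_j=|Df^j(c_1)|$.

Eq. (2) gives $\Lambda_j=e^{\lambda j+o(j)}$, and hence $|c_j-c|=\Lambda_j/(2p\Lambda_{j-1})=e^{o(j)}$. For large $R$ it follows that

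$$\sum_{j\le q}\frac{e^{-\theta r/2}}{|c_j-c|}\le\frac12. \tag{17}$$

Put $\kappa=r^2e^{-r}$. Since $2\le r\le L$, we have $\sigma L^2\le\kappa$. Therefore $\Delta_1\le4e^{-2r}+\kappa\le2\kappa$, and

$$\Delta_{j+1}\le|f'(c_j)|\Big(1+\frac{\Delta_j}{|c_j-c|}\Big)\Delta_j+\kappa\qquad(j<q).$$

Suppose that $\Delta_i\le e^{-\theta r/2}$ for all $i\le j<q$. By Eq. (17), the product of the factors in parentheses is less than 2. For large $R$ we get

$$\Delta_{j+1}\le2\kappa\Lambda_j\Big(2+\sum_{i\ge1}\Lambda_i^{-1}\Big)\le e^{-\theta r+o(r)}\le e^{-\theta r/2}.$$

By induction this bound holds for $\Delta_1,\dots,\Delta_q$. So, for $1\le j\le q$, the point $y_{k+j}$ lies on the same side of $c$ as $c_j$, and $|y_{k+j}-c|\ge|c_j-c|/2$.

Now scan the times in increasing order. Each deep, unspoiled $k$ which is not in an earlier segment opens the **segment** $\{k+1,\dots,k+q(r_k)\}$. The segments are disjoint and have length at least $q(R)$. Along a subsequence, their expected total length divided by $n$ tends to some $t_\theta\in[0,1]$.

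**The loss of expansion.** The function $\psi_R(y)=\ln\big(2p\max(|y-c|,e^{-R})\big)$ is continuous, bounded below, and at least $\ln|f'(y)|$. Thus $\liminf E\psi_R(y_T)\ge\lambda(\mu)$. Also

$$\psi_R(y_k)-\ln|f'(y_k)|\le(r_k-R)^++\ln^+\frac{\sigma}{|y_k-c|}.$$

The last term has second moment at most 4, because the density of $y_k$ is at most $1/\sigma$. Its mean at time $T$ is therefore at most $2\Pr(|y_T-c|<\sigma)^{1/2}$. This tends to zero, since $\mu\{c\}=0$.

Three kinds of times contribute to $\sum_k(r_k-R)^+$.

- Spoiled times contribute at most $L$ each, hence $o(n)$ in expectation.
- A time which opens a segment of length $q$ contributes at most $\lambda(q+1)/(1-\theta)=(\lambda+O(\theta))q$.
- The times inside that segment contribute at most $\sum_{j\le q}\big(\ln(2/|c_j-c|)-R\big)^+$, which is at most $\theta q$.

To justify the last bound, choose $R_0$ with $\int\psi_{R_0}\,d\nu-\lambda<\theta$. By Eq. (2), the averages of $\big(\ln(1/|c_j-c|)-R_0\big)^+$ converge to this difference. It then suffices to take $R\ge R_0+1$ with $q(R)$ large enough.

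We have shown that

$$\liminf\frac1n\sum_kE\ln|f'(y_k)|\ge\lambda(\mu)-t_\theta\lambda(\nu)-O(\theta). \tag{18}$$

**The loss of entropy.** Let $Z$ be the list of segments. There are at most $n/q(R)$ of them. Counting the possible endpoints gives $H(Z)\le\theta n$ for large $R$.

Let $U=(\omega_T,\dots,\omega_{T+\ell-1})$, and let $C$ be the event that these $\ell$ times lie in one segment. For large $R$, $\Pr(C)$ is within $\theta+o(1)$ of $t_\theta$.

Given $C$, the law of $U$ is a mixture of word frequencies in initial pieces of the itinerary of $c_1$, each of length at least $q(R)$. By Eq. (2), for large $R$ this law is within $\theta$ of $\nu_\ell$ in total variation, and its entropy satisfies

$$H(U\,|\,C)\ge H(\nu_\ell)-\theta\ge\ell h(\nu)-\theta .$$

The pair $(Z,T)$ decides whether $C$ occurs, and on $C$ it determines $U$. Cut $\omega$ into words of length $\ell$ and average over the offsets. This gives

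$$\begin{aligned}H(\omega)&\le H(Z)+\frac n\ell H(U\,|\,Z,T)+O(\ell)\\ &\le\theta n+\frac n\ell\Pr(C^c)H(U\,|\,C^c)+O(\ell)\\ &\le\theta n+\frac n\ell\big(H(U)-\Pr(C)H(U\,|\,C)\big)+O(\ell).\end{aligned}$$

The law of $U$ tends to $\mu_\ell$. Consequently

$$\limsup H(\omega)/n\le h(\mu)-t_\theta h(\nu)+O(\theta). \tag{19}$$

The same estimates show that $\mu_\ell(A)\ge t_\theta\nu_\ell(A)-2\theta$ for every set $A$ of words.

The constants in $O(\theta)$ depend only on $p$. Let $\theta\to0$ along a sequence for which $t_\theta\to t$. Then $\mu\ge t\nu$ on all cylinders, and hence on all Borel sets. Subtracting Eq. (19) from Eq. (18) proves Eq. (16). ∎

#### 3.3.4 The Total Evidence

By Eq. (3), $\int\Phi(S)\,d\mu+\lambda(\mu)=\frac\beta2\int S\,d\mu$. Whenever Eq. (2) holds, Eqs. (9), (10) and (16) therefore give

$$V_0\ge J(\mu)-t\big(\lambda(\nu)-h(\nu)\big)-\delta. \tag{20}$$

For a typical parameter, $\lambda(\nu)=h(\nu)$. The entropy lost after close approaches then pays for the lost expansion, and (a) and (b) follow.

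For $p=4$ we have $\nu=\delta_0$. Write $\mu=t\delta_0+(1-t)\mu'$ with $\mu'$ invariant. The two fixed points have $S(0)=15$ and $S(3/4)=3$. Since $J$ is affine, Eq. (20) becomes

$$V_0+\delta\ge t\big(\tfrac{15}2\beta-\ln4\big)+(1-t)J(\mu'). \tag{21}$$

The first parenthesis exceeds $\frac32\beta=J(\delta_{3/4})\ge V^*$. This proves (a).

For (b), put $g(x)=x(1-x)$. At $p=4$ we have the identity $(f')^2g=4\,g\circ f$. The argument used for Eq. (3) then shows that every ergodic measure other than $\delta_0$ has exponent $\ln2$. By Eq. (3) and Jensen's inequality, every invariant $\mu'$ satisfies

$$J(\mu')\ge\tfrac32\beta-h(\mu'). \tag{22}$$

Since $h(\mu)=(1-t)h(\mu')$, Eqs. (21) and (22) prove (b).

Finally, Eq. (10) did not use Eq. (2). For every Collet–Eckmann parameter, Eq. (3) and Jensen's inequality give $\int S\,d\mu\ge e^{2\lambda_{\min}}-1$. From Eqs. (8) and (10), and from $0\le\varphi'\le\frac12$, we get $V_0\ge\varphi(e^{2\lambda_{\min}}-1)-\delta$. This is (c), and the proof of Result 2 is complete. ∎

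### 3.4 The Advantage of a Chaotic Goal

**Result 3.** *For $p=4$ and every $\tau\ge0$,*

$$\tfrac32\beta-\ln2\ \le\ V^*\ <\ \tfrac32\beta .$$

The first inequality follows from Eq. (22) and $h\le\ln2$.

For the second, consider the points whose orbits never visit $[0,c]$ twice in succession. They form a compact invariant set which contains $3/4$ and avoids $0$, $c$ and $1$. It is coded by the golden mean shift, and cylinders of length $k$ have diameter $O(2^{-k})$. On this set $g$ is bounded away from zero, and

$$\frac1{S(x)}=\sum_{k\ge1}4^{-k}\frac{g(x)}{g(f^k(x))}.$$

Hence $S$ is a Hölder function of the itinerary.

A Hölder potential on a mixing shift of finite type has a unique equilibrium state, and that state has full support [18]. Apply this to $-\beta S/2$. The minimizer of $J$ on our set is then different from $\delta_{3/4}$, and its value is strictly less than $J(\delta_{3/4})=\frac32\beta$. ∎

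By Result 2(b), every family of agents with uniformly bounded errors and statistics of zero entropy has $V_0\ge\frac32\beta$. This includes all families entrained to a periodic orbit. By Results 1 and 3, a suitable chaotic goal does strictly better.

### 3.5 Hiding near the Edge of Chaos

A leader may wish to leave the natural statistics $\mu_p$ unchanged. For typical $p$, Results 1 and 2(b) show that its least visibility is then $J(\mu_p)$. Let $p^{crit}=3.5699\ldots$ be the accumulation point of period doubling.

**Result 4.** *As $p\downarrow p^{crit}$ through typical parameters, $J(\mu_p)/\lambda(\mu_p)\to\tau^2$.*

We use two standard properties of the period doubling attractor $\Omega$ ([9], Ch. VI). First, by the real a priori bounds, the derivatives $|Df^{2^j}|$ at $p^{crit}$ are bounded on $\Omega$, uniformly in $j$. Second, $\Omega$ is the intersection of nested cycles of intervals, each of which persists for nearby parameters. So the supports of the $\mu_p$ accumulate only on $\Omega$.

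The first property gives $S=0$ on $\Omega$ at $p^{crit}$. As an infimum of continuous functions, $S$ is upper semicontinuous in $(p,x)$. Hence its supremum $s^*$ over the support of $\mu_p$ tends to zero.

For $0\le s\le s^*$ we have $\ln(1+s)\le s\le(1+s^*)\ln(1+s)$. Eq. (3) and $h(\mu_p)=\lambda(\mu_p)$ now give

$$\tau^2\le J(\mu_p)/\lambda(\mu_p)\le\tau^2+\beta s^* .\qquad∎$$

Near the edge of chaos, a passive observer thus gains almost no evidence of such a leader per Liapunov time, while a probing observer gains about $\tau^2$. This supports the proposal in [1] that one should search for another agent by acting on the environment.

## 4 Summary

We have found how far the visibility of the predictive agents of [1] can be reduced when the noise is weak. A feedback control with a secret goal lowers it from order $\sigma^{-2}$ to nearly the constant $V^*$ of Eq. (1). For almost every parameter, and for $p=4$, no agent with uniformly bounded prediction error does better. The agent must spend power to cancel each kick of the noise, and secrecy reduces the resulting evidence by exactly the entropy of its goal.

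These conclusions assume a fixed, known map, exact observations, Gaussian noise and a white Gaussian probe. They concern the mean growth of the log likelihood ratio, and we have not constructed a single test which works against all leaders. For the remaining Collet–Eckmann parameters, which form a set of measure zero, we have shown that the least visibility is positive and at most $V^*$, but not that it equals $V^*$. It would be interesting to know how much additional cover a drifting parameter gives the leader.
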